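# How long must shingles be to date a manuscript efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a manuscript can be dated from its sets of shingles. Manuscripts of $n$ words are modelled as independent samples from a stationary source on a fixed finite dictionary. The source has positive conditional probabilities and exponentially fading memory, and depends smoothly and identifiably on the date. Given $n^{1/4+\epsilon}$ manuscripts with well-spread known dates, we construct an estimator that only counts the distinct shingles shared by pairs of manuscripts. Without knowledge of the source, it attains the Cramér–Rao bound as $n\to\infty$, provided the largest shingle order exceeds $(\log n)/H$ by much more than $(\log n)^{1/2}$. Here $H$ is the entropy per word. For sources with positive information variance this threshold is sharp, for all methods based on shingle sets. For the same sources we find the exact exponent of the best rate when the largest order is a smaller multiple of $\log n$, down to a second threshold below which dating is impossible.

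## 1. Introduction

The need to date large collections of medieval charters has led to methods that compare documents through their shingles, or strings of consecutive words. Feuerverger et al. [7, 8] smoothed the dates of a training sample against Broder's [5] resemblance distances of orders $1,\ldots,r$. Their working assumption was that these distances capture the main differences among manuscripts. They proved consistency when arbitrarily close manuscripts exist and have, on average, the right date. Tilahun et al. [17] later proposed a likelihood-type method that treats shingles as independent.

This work leaves open how much is lost by reducing a text to its shingle sets, and how long the shingles should be. One might expect the loss to be severe. A set records nothing about frequencies, on which the likelihood depends, and counting the shingles common to two sets discards even their identities.

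We show that, for a class of sources that includes positive Markov and hidden Markov models, nothing is lost to first order. Counts of shared shingles date a manuscript of $n$ words as accurately as maximum likelihood would if the language were known. When the information variance is positive, this is possible if and only if $r-(\log n)/H$ is positive and of larger order than $(\log n)^{1/2}$. The results are asymptotic in $n$, with the dictionary fixed. Our estimator uses the numerators of the resemblances, and differs from that of [8].

The closest earlier work concerns the number of distinct strings common to two texts, called joint complexity by Jacquet [11] and Jacquet et al. [12]. They found its mean for memoryless and Markov sources, and proposed it for telling sources apart. The length $(\log n)/H$ is familiar from recurrence theory (Ornstein and Weiss [15]) and from classification by string matching (Ziv and Merhav [18]). Reconstructing a memoryless text from its shingles requires at least about twice that length (Arratia et al. [2]). Efficient estimation from simulated samples is known to be possible by fitting a growing auxiliary model (Gallant and Long [9]). We know of no earlier result on the efficiency of shingle sets or of joint complexity.

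Overlaps are defined in Section 2, the estimator in Section 3 and the model in Section 4. Section 5 states and proves the theorems, with one lemma deferred to the Appendix.

## 2. Shingles, resemblances and overlaps

A manuscript is a sequence $\mathcal M=(X_1,\ldots,X_n)$ of words from a finite dictionary $\mathcal A$, with $\#\mathcal A\ge2$. Write $X_i^j=(X_i,\ldots,X_j)$, and let $|w|$ be the length of a string $w$. The set of distinct strings of length $k$ in $\mathcal M$ is $\mathcal S_k(\mathcal M)$. The $k$th order resemblance of two manuscripts is the size of the intersection of these sets divided by the size of their union.

Adding the numerators gives the *overlap*,
$$J(\mathcal M,\mathcal M')=\sum_{k=1}^r\#\{\mathcal S_k(\mathcal M)\cap\mathcal S_k(\mathcal M')\}.$$
It is determined by the resemblances and the sizes of the individual sets. Let $\mathbf 1_{\mathcal M}$ be the vector, indexed by strings of lengths $1,\ldots,r$, that indicates which strings occur in $\mathcal M$. Then $J(\mathcal M,\mathcal M')=\langle\mathbf 1_{\mathcal M},\mathbf 1_{\mathcal M'}\rangle$.

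A *rule of order $r$* is any estimator that depends on the undated manuscript $\mathcal M_0$ only through $\mathcal S_1(\mathcal M_0),\ldots,\mathcal S_r(\mathcal M_0)$, or equivalently through $\mathcal S_r(\mathcal M_0)$. It may use any number of dated manuscripts, and full knowledge of the language at every date. All smoothers of resemblance distances of orders up to $r$ are such rules.

## 3. Smoothing step

Scale dates to $[0,1]$. Let $\mathcal M_1,\ldots,\mathcal M_N$ have known dates $t_1,\ldots,t_N$, where $N\le n$; any surplus is discarded. Divide the indices into two halves, $\mathcal J_1$ and $\mathcal J_2$, and put
$$\delta=1/\lceil\exp\{(\log n)^{2/3}\}\rceil,\qquad h=\delta n^{-1/4}.$$

First we locate the date roughly. Let $m_l$ be the average of $\mathbf 1_{\mathcal M_j}$ over those $j\in\mathcal J_1$ with $t_j\in((l-1)\delta,l\delta]$. Let $\hat l$ minimise $\|m_l\|^2-2\langle\mathbf 1_{\mathcal M_0},m_l\rangle$. Both terms are computed by averaging overlaps.

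Next we contrast slightly later with slightly earlier manuscripts. With $l_1=\lceil\delta^{-1/2}\rceil$, define
$$\hat e=(m_{\hat l+l_1}-m_{\hat l-l_1})/(2l_1\delta),\qquad U_j=\langle\mathbf 1_{\mathcal M_j},\hat e\rangle .$$
The index $U_j$ is a multiple of the difference between two average overlaps.

Finally we smooth dates against this index. Among those $j\in\mathcal J_2$ with $|t_j-\hat l\delta|\le\delta^{1/2}$, find one minimising $|U_j-U_0|$, and call its date $t^*$. Let $(\bar t^\pm,\bar U^\pm)$ be the average of $(t_j,U_j)$ over those $j\in\mathcal J_2$ with $\pm(t_j-t^*)\in[h,2h]$. The estimator $\hat t$ is the point of $[t^*-h,t^*+h]$ nearest to
$$\bar t^-+(\bar t^+-\bar t^-)\,\frac{U_0-\bar U^-}{\bar U^+-\bar U^-}.\tag{3.1}$$
If the denominator vanishes take $\hat t=t^*$, and if a required set is empty take $\hat t=\frac12$.

The procedure uses only $n$, the overlaps and the known dates. One may always take $r=n$, so that no shingle order has to be chosen.

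## 4. Model for manuscript text

### *4.1. Conditions on the source*

A manuscript of date $t$ consists of $n$ consecutive terms of a stationary process with law $P_t$. Write $P_t(w)$ for the probability of a string, $\ell_t(w)=\log P_t(w)$, and $p_t(a\mid u)=P_t(ua)/P_t(u)$. Dots denote derivatives in $t$. Fix a reference date $\theta\in(0,1)$. Under $P_\theta$, the entropy, information variance and Fisher information per word are
$$H=-\lim k^{-1}E\,\ell_\theta(X_1^k),\quad V=\lim k^{-1}\operatorname{var}\ell_\theta(X_1^k),\quad I=\lim k^{-1}E\,\dot\ell_\theta(X_1^k)^2 .$$

Assume that $p_t(a\mid u)\ge p_*>0$ for all $t,a,u$, and that $\log p_t(a\mid u)$ has two continuous, uniformly bounded derivatives in $t$. Assume that for some $\rho<1$, and all $t,a,u,v$,
$$|\partial_t^j\log p_t(a\mid vu)-\partial_t^j\log p_t(a\mid u)|\le C\rho^{|u|},\qquad j=0,1,2.\tag{4.1}$$
Assume that $I>0$, and that $P_s\ne P_\theta$ for $s\neq\theta$. Let the known dates be independent, with a common density bounded away from zero on $[0,1]$, and let $N\ge n^{1/4+\epsilon}$ for some $\epsilon>0$. Let the manuscripts be independent given their dates. Finally, let the date $t_0=t_0(n)$ of $\mathcal M_0$ satisfy $t_0-\theta=O(n^{-\epsilon})$. We refer to these assumptions together as condition C.

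The three limits exist under C. We let $t_0$ vary with $n$ so that the upper bounds are locally uniform and can be compared with the lower bounds. We shall also need
$$\Lambda(\alpha)=\lim k^{-1}\log\sum_{|w|=k}P_\theta(w)^\alpha,\qquad H_{\max}=\lim k^{-1}\max_{|w|=k}\{-\ell_\theta(w)\},$$
$$\beta(\kappa)=\inf_{\alpha\le1}\{\alpha+\kappa\Lambda(\alpha)\}.$$

### *4.2. Examples*

The positivity, smoothness and memory conditions hold for Markov chains of any order whose transition probabilities are positive and twice continuously differentiable in $t$. They also hold for finite hidden Markov models with such transition and emission probabilities (Le Gland and Mevel [14]).

For independent words with probabilities $\pi_a$ at date $\theta$, we have $\Lambda(\alpha)=\log\sum_a\pi_a^\alpha$ and $H_{\max}=-\log\min_a\pi_a$. In this case $V>0$ unless the $\pi_a$ are all equal.

## 5. Theoretical properties of dating by overlaps

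### *5.1. Main results*

Put
$$\omega_n=\frac{r-(\log n)/H}{(\log n)^{1/2}}.$$
Call an estimator $\tilde t$ *efficient* if
$$\tilde t-t_0=\dot\ell_{t_0}(\mathcal M_0)/(nI)+o_p(n^{-1/2}).\tag{5.1}$$
This is the usual expansion for maximum likelihood, computed from the full text with the language known.

**Theorem 5.1.** *If C holds and $\omega_n\to+\infty$, in particular if $r=n$, then $\hat t$ is efficient. Consequently $n^{1/2}(\hat t-t_0)$ is asymptotically Normal $N(0,1/I)$.*

Say that *error $\Delta_n$ is unavoidable* if every rule of order $r$ errs by at least $\Delta_n$, with probability at least $\frac12-o(1)$, at one of the two dates $\theta$ and $\theta+2\Delta_n$.

**Theorem 5.2.** *Assume C.*

(i) *If $V>0$ and $\omega_n$ is bounded, then $\hat t-t_0=O_p(n^{-1/2})$, but no rule of order $r$ is efficient at $t_0=\theta$.*

(ii) *If $\omega_n\to-\infty$, then error $M_nn^{-1/2}$ is unavoidable for some $M_n\to\infty$.*

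**Theorem 5.3.** *Assume C and $V>0$.*

(i) *Let $r=\lfloor\kappa\log n\rfloor$, where $1/H_{\max}<\kappa<1/H$. Then $0<\beta(\kappa)<1$. For each $\eta>0$ we have $\hat t-t_0=O_p(n^{-\beta(\kappa)/2+\eta})$, and error $n^{-\beta(\kappa)/2-\eta}$ is unavoidable.*

(ii) *If $r\le\kappa\log n$, where $\kappa<1/H_{\max}$, then some fixed positive error is unavoidable.*

The proofs apply along subsequences. Thus, when $V>0$, the condition $\omega_n\to+\infty$ is necessary as well as sufficient for efficiency.

The reason for Theorem 5.1 is as follows. Presence or absence of a shingle matters to the index mainly when its expected count is near 1. Each position in the text starts a bounded number of such shingles, of length about $(\log n)/H$. The contrast between later and earlier manuscripts weights each of them by its own score. Every word lies in many of these shingles, so the irregularities of the weights average out and the score of the whole text remains.

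### *5.2. Preliminary estimates*

Below, $C$ and $c$ are positive constants not depending on $n$, and $n$ is large. Quantities without a date subscript refer to $t_0$. Summing (4.1) gives, for all $t,u,v$,
$$|\ell_t(uv)-\ell_t(u)-\ell_t(v)|+|\dot\ell_t(uv)-\dot\ell_t(u)-\dot\ell_t(v)|\le C_1.\tag{5.2}$$

Each $P_t$ is a Gibbs measure with a Hölder potential. Hence events $A,A'$ in the past and future, separated by $g$ positions, satisfy
$$|P_t(A\cap A')-P_t(A)P_t(A')|\le C\rho^gP_t(A)P_t(A'),\tag{5.3}$$
after increasing $\rho<1$ if necessary (Bowen [4], Chapter 1). The constants depend only on those in C. We also take $\rho\ge1-p_*$. Then $P_t(w)\le\rho^{|w|}$, and two given windows of length $k$ with different starting points agree with probability at most $\rho^k$.

The sequence $\dot\ell(X_1^k)$ is a martingale with bounded increments. Under $P_\theta$, the sequence $\ell_\theta(X_1^k)+kH$ is within a constant of a martingale with bounded stationary increments, by (5.3) and Gordin's decomposition. The usual maximal inequalities and invariance principles therefore apply to both, with variances $I$ and $V$ (Hall and Heyde [10]).

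Put $L=\lceil C_0\log n\rceil$, with $C_0\ge2/H$ so large that $\rho^L\le n^{-100}$. With probability tending to 1, no two manuscripts share a string of length $L$. We may therefore assume $r\le L$; in the lower bounds this holds already. For strings of length $O(L)$,
$$P_s(w)/P_t(w)=\exp\{O(L|s-t|)\}.\tag{5.4}$$
So limit statements about $O(L)$ consecutive words transfer from $\theta$ to $t_0$.

Let $\lambda_s(w)=nP_s(w)$, and let $\varphi_s(w)$ be the probability that $w$ occurs in a manuscript of date $s$. Call $w$ *rare* if $\lambda(w)\le L^4$, and put
$$B=nP(X_1^r\text{ is rare}).$$
Extensions of rare strings are rare, so the sum of $\lambda(w)$ over rare $w$ with $|w|\le r$ is at most $LB$.

Looking at positions $L$ apart and using (5.2), we see that $w$ is absent with probability at most $\exp\{-c\lambda_s(w)/L\}$. A union bound gives
$$P_s\{\text{some }w\text{ with }|w|\le L,\ \lambda_s(w)>L^3\text{ is absent}\}\le e^{-cL^2}.\tag{5.5}$$
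When $|s-t_0|\le1/L$, this covers all non-rare strings.

**Independent blocks.** Cut the text, extended by $O(L)$ words at each end, into blocks of length $L$. Draw the odd blocks independently from $P_s$. Then draw each even block from its conditional law given its two neighbours. By (4.1) and (5.3), this changes the probability of every text by a factor $1+O(n\rho^L)$.

We may therefore treat the text as a function of independent variables $Z_b$, one for each block, with $Z_b$ affecting only blocks $b-1,b,b+1$. We transfer between the two models only probabilities and expectations of variables bounded by $n^{20}$, and we suppress the resulting errors, which are $O(n^{-50})$.

A variable attached to block $b$ is *local* if it depends only on those $Z_{b'}$ with $|b'-b|\le C$. A sum of centred local variables, one for each block, has variance at most $C$ times the sum of their second moments.

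Let $S=\dot\ell_s(X_1^n)$. Truncate each conditional probability to the last $L$ words, and group terms by blocks. Since $S$ and $S^2+\dot S$ have mean zero, we obtain, with error $O(n^{-50})$ and for any fixed $K$,
$$S=\sum_b\xi_b,\qquad S^2+\dot S=\sum_{|b-b'|>K}\xi_b\xi_{b'}+\sum_b\eta_b.\tag{5.6}$$
Here $\xi_b$ and $\eta_b$ are local and centred, $|\xi_b|\le CL$, $E\xi_b^4\le CL^2$ and $|\eta_b|\le CL^2$.

**Lemma 5.4.** *Let $e$ be a fixed vector.*

(a) *If $\|e\|_\infty\le n$, then*
$$\operatorname{var}\langle\mathbf 1_{\mathcal M_0},e\rangle\le CnL\,E\Big\{\sum_{k\le r}|e(X_1^k)|\Big\}^2+1 .$$

(b) *If $\|e\|_\infty\le1$, then for $M\le n$ independent manuscripts with dates $t_j$ within $1/L$ of $t_0$, with probability at least $1-n^{-5}$,*
$$\Big|M^{-1}\sum_j\langle\mathbf 1_{\mathcal M_j}-\varphi_{t_j},e\rangle\Big|\le CL^3\{(1+B)/M\}^{1/2}.$$

*Proof.* Ignore the windows that meet blocks $b-1,b,b+1$. The statistic then does not depend on $Z_b$. It has changed by at most the sum of $\sum_k|e(X_{i+1}^{i+k})|$ over $O(L)$ starting points $i$. The Efron–Stein inequality gives (a).

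For (b), by (5.5) we may assume that $e$ vanishes on non-rare strings. For a function $T$ of independent variables, and $p\ge2$, Boucheron et al. [3] give
$$\|T-ET\|_p\le Cp^{1/2}\Big\|\sum_b(T-T^{(b)})^2\Big\|_{p/2}^{1/2},$$
where $T^{(b)}$ has the $b$th variable resampled. Take $T=\sum_j\langle\mathbf 1_{\mathcal M_j},e\rangle$. Then $|T-T^{(b)}|$ is at most $CL^2$ times the indicator that a rare window of length $r$ meets the affected blocks, before or after resampling.

These indicators split into a bounded number of independent families, and their total mean is at most $CMB$. Their sum therefore has $p$th norm at most $C(MB+p)$. Take $p=\lceil6\log n\rceil$ and apply Markov's inequality. ∎

**Lemma 5.5.** *For all $s$, $\|\dot\varphi_s\|_\infty+\|\ddot\varphi_s\|_\infty\le CL^8$. If $|s-t_0|\le1/L$, then $\|\dot\varphi_s\|_1+\|\ddot\varphi_s\|_1\le CL^6(1+B)$. For non-rare $w$, $|\dot\varphi(w)|\le n^{-5}$.*

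*Proof.* Let $\|e\|_\infty\le1$ and $T=\langle\mathbf 1_{\mathcal M},e\rangle$. The first two derivatives of $E_sT$ are $E_s(TS)$ and $E_s\{T(S^2+\dot S)\}$. By (5.5) we may discard strings with $\lambda_s>L^3$. Insert (5.6), with $K$ large, and consider a single string $w$.

Let $O_b$ indicate an occurrence of $w$ at a window affected by the variables on which $\xi_b$ or $\eta_b$ depends. Then $EO_b\le CLP_s(w)$. The indicator that $w$ is absent equals $A(1-O_b)$, where $A$ is independent of $\xi_b$ and $\eta_b$. Only $AO_b$ contributes to its expected product with either variable.

Similarly, for $|b-b'|>K$ write the indicator as $A'(1-O_b)(1-O_{b'})$, where $A'$ concerns the remaining windows. Only $A'O_bO_{b'}$ contributes against $\xi_b\xi_{b'}$, and $O_b,O_{b'}$ are independent.

Summing over blocks, the contribution of $w$ to either derivative is at most $CL^2(\lambda_s+\lambda_s^2)|e(w)|$. Thus
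$$|\langle\dot\varphi_s,e\rangle|+|\langle\ddot\varphi_s,e\rangle|\le CL^5\sum_{\lambda_s(w)\le L^3}|e(w)|\lambda_s(w)+n^{-5}.$$
Take $e$ to be a coordinate vector or a vector of signs. ∎

Put $q=\lfloor(\log n)/\{3\log(1/p_*)\}\rfloor$. Rare strings have length at least $2q$. For $1\le g\le q$, call a set of one or two strings, with lengths in $[2q,L]$, *$g$-plain* if the following holds. For members $v,v'$ and $0\le d\le g$, the first $q$ words of $v'$ differ from words $d+1,\ldots,d+q$ of $v$, except when $v=v'$ and $d=0$.

A single $q$-plain string is called *plain*. This property depends only on its first $2q$ words, and $X_1^{2q}$ fails to have it with probability at most $q\rho^q$.

**Lemma 5.6.** *Suppose the members of a $g$-plain set satisfy $\lambda_s\le L^4$. Under $P_s$, the probability that none occurs at any of $n-O(L)$ given starting points is $\exp(-\sum\lambda_s)+O(L^C\rho^g)$.*

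*Proof.* For indicators with a dependency graph, the probability that all vanish differs from $e^{-\mu}$, where $\mu$ is their total mean, by at most $b_1+b_2$ (Arratia et al. [1]). Here $b_1$ sums the products of means over equal or adjacent pairs, and $b_2$ sums the joint means over distinct adjacent pairs.

In our case $b_1\le CL^9/n$. Two occurrences cannot start within $g$ positions of each other. If they start further apart, (5.2) bounds their joint probability by $C\rho^gL^4/n$. So $b_2\le CL^5\rho^g$. Finally, $\mu=\sum\lambda_s+O(L^5/n)$ and $\rho^g\ge n^{-1/3}$. ∎

It follows that for some $\nu>0$, uniformly over plain $w$ and all $s$,
$$\varphi_s(w)=1-e^{-\lambda_s(w)}+O(n^{-3\nu}),\qquad \dot\varphi(w)=\lambda(w)e^{-\lambda(w)}\dot\ell(w)+O(n^{-\nu}).\tag{5.7}$$
The first formula uses (5.5) when $\lambda_s>L^4$. The second follows by taking a difference quotient with step $n^{-3\nu/2}$ and using Lemma 5.5.

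### *5.3. Linearisation of the estimator*

Write $x\preceq x'$ if $x\le x'\exp\{C(\log n)^{1/2}\}$. This factor is negligible against any negative power of $\delta$, while $\delta=n^{-o(1)}$. Define
$$W=\langle\mathbf 1_{\mathcal M_0}-\varphi,\dot\varphi\rangle,\qquad D=\|\dot\varphi\|^2,$$
$$B_m=nP\{\lambda(X_1^{r-m})\le1,\ X_1^{2q}\text{ is plain}\}.$$

**Proposition 5.7.** *Assume C. Suppose that $B\ge n^c$, and that $B\preceq B_m$ for each fixed $m$. Then $|\hat t-t_0|\preceq\delta^{-1}B^{-1/2}$ with probability tending to 1. If also $B\ge cn$, then*
$$\hat t-t_0=W/D+o_p(n^{-1/2}).\tag{5.8}$$

*Proof.* We first separate the vectors $\varphi_s$. There is a fixed $m$ such that, for every $s$, some string $u$ with $|u|\le m$ satisfies
$$|\ell_s(u)-\ell(u)|\ge(C_1+2)|s-t_0|.$$
Indeed, $\dot\ell_\theta$ is unbounded because $I>0$, so one string serves for all $s$ near $\theta$. For $s\ne\theta$, the function $\ell_s-\ell_\theta$ is unbounded, because distinct ergodic laws are singular. Continuity and compactness then give finitely many strings that serve for the remaining $s$.

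There are at least $B_m$ plain strings $v$ with $|v|\le r-m$ and $p_*<\lambda(v)\le1$. To see this, stop each string in the event defining $B_m$ when $\lambda$ first falls to 1 or below. By (5.2), one of $w=v$ and $w=vu$ has $|\ell_s(w)-\ell(w)|\ge|s-t_0|$. Hence, by (5.7), whenever $|s-t_0|\ge\delta$,
$$|\varphi_s(w)-\varphi(w)|\ge c|s-t_0|\quad\text{for at least }B_m/2\text{ strings }w.\tag{5.9}$$
Taking $s=t_0+\delta$ and using Lemma 5.5 gives $B\preceq D$.

All statements in the rest of the proof hold with probability tending to 1. Each half of the training sample has at least $cNx$ dates in every interval of length $x\ge C(\log n)/N$. We condition on the dates. Hoeffding's inequality and Lemma 5.5 give
$$\max_l\|m_l-\varphi_{l\delta}\|_\infty\le L^C\delta.\tag{5.10}$$

Up to a term not depending on $l$, the criterion defining $\hat l$ is
$$\|m_l-\varphi\|^2-2\langle\mathbf 1_{\mathcal M_0}-\varphi,m_l-\varphi\rangle.$$
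The second term has size $\preceq B^{1/2}$ for all $l$, by Lemma 5.4(b). If $|l\delta-t_0|\ge\delta^{3/4}$, the first term is at least $cB_m\delta^{3/2}$, by (5.9) and (5.10).

For the cell containing $t_0$, the first term is $\preceq B\delta^2$, by Markov's inequality. Indeed, the squared bias of $m_l$ is $\preceq B\delta^2$ by Lemma 5.5, and its total variance is $\preceq B/(N\delta)$ by (5.5). Therefore $|\hat l\delta-t_0|<\delta^{3/4}$, and (5.10) gives
$$\|\hat e-\dot\varphi\|_\infty\preceq\delta^{1/2}.$$

Put $\mu(s)=\langle\varphi_s,\hat e\rangle$. For $|s-t_0|\le2\delta^{1/2}$, Lemma 5.5 yields
$$|\dot\mu(s)/D-1|\preceq\delta^{1/2},\qquad|\ddot\mu(s)|\preceq B.$$
Apply Lemma 5.4(b) conditionally on the first half of the sample, with a union bound over the possible values of $\hat l$, $j$ and $t^*$. It gives $|U_j-\mu(t_j)|\preceq B^{1/2}$ for $j=0$ and for all candidates $j$. Hence $|t^*-t_0|\preceq B^{-1/2}+N^{-1}$.

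If $B^{-1/2}>\delta h$, the asserted bound follows from $|\hat t-t^*|\le h$. Otherwise $t^*-t_0=o(h)$. In that case put
$$u_0=\{U_0-\mu(t_0)\}/\dot\mu(t_0),\qquad u^\pm=\{\bar U^\pm-\mu(t_0)\}/\dot\mu(t_0).$$
The same lemma and Taylor's formula give $|W/D|\preceq B^{-1/2}$, together with
$$|u_0-W/D|\preceq\delta^{1/2}B^{-1/2},$$
$$|u^\pm-(\bar t^\pm-t_0)|\preceq h^2+(BNh)^{-1/2}\preceq\delta B^{-1/2}.$$
In particular $u_0=o(h)$ lies between $u^-$ and $u^+$. So (3.1) differs from $t_0+u_0$ by $\preceq\delta B^{-1/2}$, and lies in $[t^*-h,t^*+h]$. Both assertions follow. ∎

### *5.4. Overlaps reproduce the score*

Put $\gamma(w)=\lambda(w)e^{-\lambda(w)}\dot\ell(w)$ for rare $w$ with $|w|\le r$, and $\gamma(w)=0$ otherwise. By (5.7) and Lemma 5.5, $E\{\sum_k|\dot\varphi-\gamma|(X_1^k)\}^2\to0$. Lemma 5.4(a) gives
$$\operatorname{var}\{W-\langle\mathbf 1_{\mathcal M_0},\gamma\rangle\}=O(nL).\tag{5.11}$$

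Along any text, $\lambda(X_1^k)$ is multiplied at each step by a factor in $[p_*,\rho]$. Hence $\sum_k|\gamma(X_1^k)|\le C\sigma^*$, where $\sigma^*=\max_{k\le L}|\dot\ell(X_1^k)|$ satisfies $E(\sigma^*)^4\le CL^2$. Consequently
$$EW^2\le CnL^2.\tag{5.12}$$

Let $k_*=\lfloor(\log n)/H\rfloor$, and let $\tau$ be the first $k$ with $\lambda(X_1^k)\le1$. The maximal inequalities give
$$\tau-k_*=O_p(L^{1/2}),\qquad\dot\ell(X_1^\tau)-\dot\ell(X_1^{k_*})=o_p(L^{1/2}).\tag{5.13}$$

We can now prove the upper bound in Theorem 5.2(i). Since $V>0$ and $\omega_n$ is bounded, the central limit theorem gives $B\ge B_m\ge cn$, and so $P(\tau\le r)\ge c$. By (5.13), $\dot\ell(X_1^\tau)/k_*^{1/2}$ is asymptotically $N(0,I)$. Restricting the sum defining $D$ to the plain values of $X_1^\tau$, and using (5.7), we find
$$D\ge cn\,E\{\dot\ell(X_1^\tau)^2;\ \tau\le r,\ X_1^{2q}\text{ plain}\}-o(n)\ge c'nL.$$
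Together with (5.8) and (5.12), this gives $\hat t-t_0=O_p(n^{-1/2})$.

To derive Theorem 5.1, assume $\omega_n\to+\infty$. Then $B_m/n\to1$, so (5.8) holds. Put
$$\psi(\lambda)=\lambda e^{-2\lambda},\qquad a_i=\sum_{k=1}^L\psi\{\lambda(X_{i+1}^{i+k})\},\qquad\bar a=Ea_0 .$$
The $a_i$ lie between two positive constants. With $S=\dot\ell(\mathcal M_0)$, we shall show that
$$E(W-\bar ak_*S)^2=o(nL^2).\tag{5.14}$$
Since $D=E(WS)$ and $ES^2\sim nI$, this implies $D\sim\bar ak_*nI$. Then $W/D=S/(nI)+o_p(n^{-1/2})$, which proves the theorem. We obtain (5.14) in three steps.

*Step 1: from presence to counts.* Let $N_w$ be the number of occurrences of $w$ in $\mathcal M_0$, and put
$$R=\sum_w\gamma(w)\{\mathbf 1_{\mathcal M_0}(w)-e^{-\lambda(w)}N_w\}.$$
Let $\mathcal W_b$ be the set of windows of length at most $r$ that meet blocks $b-1,b,b+1$. Let $R_b$ be $R$ computed without these windows. By the Efron–Stein inequality, $\operatorname{var}R\le\sum_bE(R-R_b)^2$.

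Let $A(w)$ indicate that $w$ has no occurrence starting more than $KL$ positions from block $b$. For a large constant $K$, these indicators are independent of the contents of $\mathcal W_b$. Except with probability $O(L^2\rho^q)$, no string of length $q$ is repeated within $(K+2)L$ positions of block $b$. In that case
$$R-R_b=\sum_{\mathcal W_b}\gamma(w)\{A(w)-e^{-\lambda(w)}\},$$
where $w$ is the content of the window. Both sides are always bounded by $L^C$, so the exceptional event is negligible.

Square the right-hand side, and condition on contents of $\mathcal W_b$ having no such repeat. Take $g=\lceil L^{1/2}\rceil$. Two rare windows whose starting points differ by more than $g$ form a $g$-plain pair. By Lemma 5.6, such pairs contribute $O(L^C\rho^g)=o(1)$ in total.

There remain $O(Lg)$ pairs of starting points. Each contributes at most $CE(\sigma^*)^2\le CL$ in expectation. Therefore $\operatorname{var}R=O(nL^{3/2})$.

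*Step 2: a common shingle length.* Suppose $Y_i$ is a stationary sequence, each term depending on words within $O(L)$ positions of $i$. By (5.3),
$$\operatorname{var}\sum_{i<n}Y_i\le CnL\,EY_0^2.\tag{5.15}$$

Apart from end effects of size $O(L^2)$, the statistic $\sum_w\gamma(w)e^{-\lambda(w)}N_w$ is the sum of $n$ shifts of
$$Y=\sum_{k\le r,\ X_1^k\text{ rare}}\psi\{\lambda(X_1^k)\}\,\dot\ell(X_1^k).$$
We have $\psi\{\lambda(X_1^k)\}\le C\rho^{|k-\tau|}$. Also $r-\tau\to\infty$ in probability, because $\omega_n\to+\infty$.

Write $\sigma_i=\dot\ell(X_{i+1}^{i+k_*})$. By (5.13), $Y-a_0\sigma_0=o_p(L^{1/2})$. This difference is bounded by $C\sigma^*$, so its second moment is $o(L)$. By (5.11), Step 1 and (5.15), the difference $W-\sum_{i<n}a_i\sigma_i$ has variance $o(nL^2)$.

*Step 3: averaging the weights.* We use the following lemma, proved in the Appendix.

**Lemma 5.8.** *Under C, $\lim_{m\to\infty}\limsup_{n\to\infty}|\operatorname{cov}(a_0,a_m)|=0$.*

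Fix $m$, and put $Y_i=m^{-1}\sum_{j<m}(a_{i+j}-\bar a)\sigma_{i+j}$. The sums $\sum_{i<n}Y_i$ and $\sum_{i<n}(a_i-\bar a)\sigma_i$ differ by $O(mL)$. By (5.2), $|\sigma_{i+1}-\sigma_i|\le C$. Since the $a_i$ are bounded, the Cauchy–Schwarz inequality gives
$$EY_0^2\le CL\Big\{\operatorname{var}\Big(m^{-1}\sum_{j<m}a_j\Big)\Big\}^{1/2}+Cm^2.$$
Apply (5.15), let $n\to\infty$ and then let $m\to\infty$. Lemma 5.8 shows that $\sum_{i<n}(a_i-\bar a)\sigma_i$ has variance $o(nL^2)$.

Finally, put $f_j=\partial_t\log p_t(X_j\mid X_{j-L}^{j-1})$, evaluated at $t_0$. By (4.1), both $S-\sum_{j=1}^nf_j$ and $\sigma_i-\sum_{j=i+1}^{i+k_*}f_j$ are bounded. By (5.15), $\sum_{i<n}\sigma_i-k_*S$ has variance $O(nL)$. Since $W$ and $S$ are centred, (5.14) follows, and Theorem 5.1 is proved.

### *5.5. Lower bounds*

Take $t_0=\theta$ in the definition of rarity. Let $F$ be the set of rare strings of length $r$ in the undated manuscript. For dates within $1/L$ of $\theta$, (5.5) shows that, with probability tending to 1, $\mathcal S_r$ is the union of $F$ and all non-rare strings of length $r$. The dated manuscripts serve only as independent randomisation. It therefore suffices to consider functions $G$ of $F$ and of such randomisation.

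Resample a bounded number of the variables $Z_{b'}$ near block $b$, using fresh copies for each $b$, and mark the resulting quantities by a prime. Let $\mathcal E_b$ be the event that no rare window of length $r$ meets the affected blocks, either before or after resampling. On $\mathcal E_b$ we have $F=F'$. The two texts are exchangeable. Hence, for every function $T$ of the text,
$$E\{G\,(T-T')\,1(\mathcal E_b)\}=0.\tag{5.16}$$

First work under $P_s$, where $|s-\theta|\le1/L$, and resample all the variables on which $\xi_b$ in (5.6) depends. Then $E(G\xi_b')=0$, so (5.16) gives
$$\frac{d}{ds}E_sG=E_s(GS)=E_s\Big(G\sum_b\zeta_b\Big),\qquad\zeta_b=(\xi_b-\xi_b')\,1(\mathcal E_b^c).$$
The $\zeta_b$ are centred and local. Let $\pi_n$ be the supremum of $P_s(\mathcal E_b^c)$ over these $s$ and $b$. Then $\pi_n\le CLB/n$, and $E\zeta_b^2\le C\min(L\pi_n^{1/2},L^2\pi_n)$.

Integrate over $s$, with $|G|\le1$. For $\Delta\le1/L$, the total variation distance between the laws of $\mathcal S_r$ at dates $\theta$ and $\theta+\Delta$ is at most
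$$C\Delta\min(n^{1/2}\pi_n^{1/4},\,LB^{1/2})+o(1).\tag{5.17}$$
If this tends to zero, error $\Delta/2$ is unavoidable.

A rare window has $-\ell\ge\log n-4\log L$. The maximum of $-\ell-rH$ over the windows of length $r$ in a stretch of $O(L)$ words is $O_p(L^{1/2})$. Thus $\omega_n\to-\infty$ implies $\pi_n\to0$, using (5.4). Theorem 5.2(ii) follows from (5.17), with $M_n=\min(\pi_n^{-1/8},\log n)$.

Next suppose that $V>0$ and $\omega_n$ is bounded, and work under $P_\theta$. For each odd $b$ away from the ends of the text, resample $Z_{b-1},Z_b,Z_{b+1}$. Only these three blocks change. Let $T_b$ be the value of $\dot\ell$ on their concatenation, and put
$$\chi=\sum_b(T_b-T_b')\,1(\mathcal E_b).$$
Then $E\chi^2\le Cn$, and $E(G\chi)=0$ by (5.16). By (5.2), $S-S'=T_b-T_b'+O(1)$. Exchangeability therefore gives
$$E(S\chi)=\sum_b\Big[\tfrac12E\{(T_b-T_b')^2\,1(\mathcal E_b)\}+O(L^{1/2})\Big].\tag{5.18}$$

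Brownian motion has positive probability of having all its unit increments, over a given bounded interval, below any given level. By the invariance principle for $-\ell(X_1^k)-kH$, the probability that no rare window meets the three blocks is thus bounded away from zero. The two texts are conditionally independent and identically distributed given the other variables. So $P(\mathcal E_b)$ is at least the square of this probability.

By (5.2), the two versions of the three blocks have a bounded joint density relative to two independent strings from $P_\theta$. The central limit theorem gives $P(|T_b-T_b'|\le\eta L^{1/2})\le C\eta+o(1)$. Taking $\eta$ small in (5.18), we obtain $E(S\chi)\ge cn$.

Suppose that a rule $\tilde t$ of order $r$ satisfied (5.1). Let $G$ be $n^{1/2}I(\tilde t-\theta)$, computed from $F$ and truncated at $\pm M$. Since $ES^4\le Cn^2$, the quantity $\limsup\|G-n^{-1/2}S\|_2$ tends to zero as $M\to\infty$. But
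$$cn^{1/2}\le E\{(n^{-1/2}S-G)\chi\}\le Cn^{1/2}\|G-n^{-1/2}S\|_2 .$$
This contradiction completes the proof of Theorem 5.2.

### *5.6. The exponent for short shingles*

By (5.2), the sums $\Sigma_k(\alpha)=\sum_{|w|=k}P_\theta(w)^\alpha$ are multiplicative in $k$ up to bounded factors. Hence $\Sigma_k(\alpha)\asymp e^{k\Lambda(\alpha)}$, locally uniformly in $\alpha$.

The function $\Lambda$ is the pressure of a multiple of a Hölder potential. It is real analytic, $\Lambda'(1)=-H$, and $\Lambda''>0$ everywhere when $V>0$ (Parry and Pollicott [16], Chapter 4). Comparing $\Sigma_k(\alpha)$ with its largest term shows that $\Lambda'(\alpha)\to-H_{\max}$ as $\alpha\to-\infty$.

In Theorem 5.3(i), the infimum $\beta=\beta(\kappa)$ is therefore attained at some $\alpha_*<1$ with $\kappa\Lambda'(\alpha_*)=-1$, and $\beta<1$. Markov's inequality and (5.4) give
$$B\le CL^{4(1-\alpha_*)}n^{\alpha_*}\Sigma_r(\alpha_*)\preceq n^\beta.\tag{5.19}$$

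For a lower bound, fix $m$ and put $k=r-m$ and $\alpha=\alpha_*-KL^{-1/2}$. Define a probability on strings of length $k$ by $Q(w)=P_\theta(w)^\alpha/\Sigma_k(\alpha)$. Chernoff's bound, with parameter $\pm L^{-1/2}$, gives
$$Q\{|\ell_\theta(w)-k\Lambda'(\alpha)|>K'L^{1/2}\}\le Ce^{-K'}.$$
Choose $K'$ large and then $K$ larger. With $Q$-probability at least $\frac34$, we then have $-CL^{1/2}\le\log\lambda(w)\le0$.

By (5.2), the successive conditional probabilities under $Q$ are bounded away from zero. So $w$ is plain with $Q$-probability tending to 1, and $\max_wQ(w)\le e^{-ck}$. The strings just described have $Q(w)=n^{-\beta+o(1)}$, whence $\beta>0$. Converting their $Q$-probability back to $P_\theta$ gives
$$B_m\ge c\,n^\alpha\Sigma_k(\alpha)\exp(-CL^{1/2})\ge c'n^\beta\exp(-CL^{1/2}).$$

Thus $n^\beta\preceq B_m\le B\preceq n^\beta$. Proposition 5.7 gives the upper bound in Theorem 5.3(i), and (5.17) gives the lower bound.

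In part (ii), by the definition of $H_{\max}$ and (5.4), every string of length $r$ has $\lambda_s\ge n^c$ for all $s$ in a fixed neighbourhood of $\theta$. By (5.5), $\mathcal S_r=\mathcal A^r$ with probability tending to 1 at each such date. This completes the proof of Theorem 5.3.

## Appendix A: Proof of Lemma 5.8

This is a statement of renewal type; compare Lalley [13]. We adapt the compactness argument of Feller ([6], Chapter XI), in a form that needs no distinction between lattice and non-lattice sources. By (5.4) we may take $t_0=\theta$.

For an infinite past $x$, let $p(a\mid x)$ and $P(v\mid x)$ be the conditional probabilities of the next word and of the next string. Put $\Psi(z)=\psi(e^z)$ and
$$\Gamma(x,z)=\sum_vP(v\mid x)\,\Psi\{z+\log P(v\mid x)\}.$$
The sum is over all finite strings, including the empty one.

Both $\Psi$ and $\Psi'$ are $O(e^{-|z|})$, and $\log P(v\mid x)$ falls by at least $\log(1/\rho)$ with each word. Hence $\Gamma$ is bounded, and is Lipschitz in $z$. By (4.1), it changes by $O(\rho^b)$ if $x$ is altered before its last $b$ words.

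Define an operator $\Pi$ by
$$\Pi f(x,z)=\sum_ap(a\mid x)\,f\{xa,\,z+\log p(a\mid x)\}.$$
Then $\Gamma=\Psi+\Pi\Gamma$. The conditional variance
$$\Phi=\Pi(\Gamma^2)-(\Pi\Gamma)^2=\Pi(\Gamma^2)-\Gamma^2+O(\Psi)$$
is nonnegative and uniformly continuous.

Average over a stationary past, and integrate over $0\le z\le z_1$. By stationarity, the terms $\Pi(\Gamma^2)$ and $\Gamma^2$ cancel except over intervals of bounded length at the two ends. Thus $\int_0^\infty E\,\Phi(\cdot,z)\,dz<\infty$.

Every string of length $b$ has probability at least $p_*^b$, so uniform continuity forces $\sup_x\Phi(x,z)\to0$ as $z\to\infty$. Since $p(a\mid x)\ge p_*$, it follows that
$$\sup_{x,a}|\Gamma\{xa,z+\log p(a\mid x)\}-\Gamma(x,z)|\to0 .$$
By the Arzelà–Ascoli theorem, there are levels $z_j\to\infty$ such that $\Gamma(x,z_j+z)$ converges, locally uniformly in $z$ and uniformly in $x$, to a function $\Gamma_\infty$. This function has the same continuity bounds as $\Gamma$, and for every string $v$,
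$$\Gamma_\infty\{xv,\,z+\log P(v\mid x)\}=\Gamma_\infty(x,z).\tag{A.1}$$

Fix $\eta>0$. Choose one of the levels, say $z_*$, so large that the terms of $a_i$ with $\log\lambda>z_*$ total at most $\eta$, and that
$$|\Gamma(x,z_*+z)-\Gamma_\infty(x,z)|\le\eta\quad\text{for }|z|\le\log(1/p_*).$$
Let $\tau_i$ be the first $k$ with $\log\lambda(X_{i+1}^{i+k})\le z_*$, so that $c\log n\le\tau_i\le L$. Let $x$ be the past up to position $i$, and put $u=X_{i+1}^{i+\tau_i}$. Write $\mathcal F_j$ for the $\sigma$-field generated by the words up to position $j$. For large $n$, (4.1) and (A.1) give
$$\begin{aligned}E(a_i\mid\mathcal F_{i+\tau_i})&=\Gamma\{xu,\log\lambda(u)\}+O(\eta)\\&=\Gamma_\infty\{x,\ \log n-z_*+\log P(u)-\log P(u\mid x)\}+O(\eta).\end{aligned}$$

By (4.1), the difference $\log P(u)-\log P(u\mid x)$ is determined to within $\eta$ by $X_{i-b}^{i+b}$, for some $b$ not depending on $n$. Increasing $b$ if necessary, we obtain
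$$E(a_i\mid\mathcal F_{i+\tau_i})=g_i+O(\eta),\tag{A.2}$$
where $g_i$ is a function of $X_{i-b}^{i+b}$, bounded uniformly in $n$ and $\eta$.

Choose a constant $b'$ such that $a_0$ is within $\eta$ of the sum of its terms with $k\le\tau_0+b'$. By (5.2), for all sufficiently large fixed $m$, and large $n$,
$$\lambda(X_{m+1}^{\tau_0+b'})\ge c\rho^{-m}p_*^{\,b'+1}e^{z_*}>e^{z_*}.$$
Thus $m+\tau_m>\tau_0+b'$, so $a_0$ is within $\eta$ of an $\mathcal F_{m+\tau_m}$-measurable variable. Also $g_m$ is $\mathcal F_{\tau_0}$-measurable for large $n$. Applying (A.2) twice, and then (5.3), gives
$$\operatorname{cov}(a_0,a_m)=\operatorname{cov}(a_0,g_m)+O(\eta)=\operatorname{cov}(g_0,g_m)+O(\eta)=O(\rho^{m-2b}+\eta).$$
Let $n\to\infty$, then $m\to\infty$, and then $\eta\to0$. ∎
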